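# Delta-Convex Stability in Discretized Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under smoothness, coercivity and isolatedness conditions, the local solution of the Euler discretization of a control constrained optimal control problem is known to be Lipschitz continuous in a vector parameter, uniformly in the step-size $h$. We prove a second-order counterpart. Suppose in addition that the dynamics, the first derivatives of the data and the projection onto the control set are locally differences of convex functions. This covers $C^3$ data with polyhedral or ball constraints. Then, near the reference parameter, the discrete solution is a difference of convex functions whose Lipschitz constants do not depend on $h$. The condition on the control set is necessary, and neither strict complementarity nor any structure of the active sets is assumed. As an application, we show that the discrete sensitivities converge to the continuous-time ones outside a countable union of Lipschitz hypersurfaces. The error is $O(h^{1/2})$ both in mean square and at almost every parameter, and the exponent is sharp under these assumptions. For a general compact convex control set in $\mathbb R^3$, convergence can fail at every parameter near the reference value.

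**Key Words.** optimal control, discrete approximation, delta-convex mapping, implicit function theorem, sensitivity.

**MSC 2020:** 49K40, 49M25, 26B25.

## 1 Introduction

We study the dependence on $p\in\mathbb R^d$ of the solutions of the problem

$$
\text{minimize }\int_0^T\varphi(p,x,u)\,dt\quad\text{subject to}\quad \dot x=g(p,x,u),\quad x(0)=0,\quad u(t)\in U. \tag{1}
$$

Here $x(t)\in\mathbb R^n$, $u\in L^\infty$, and $U\subset\mathbb R^m$ is closed and convex. Let $H=\varphi+q^Tg$, and let $N_U$ be the normal cone mapping. The optimality system for $v=(x,u,q)$ is

$$
\dot x=g(p,x,u),\quad \dot q=-\nabla_xH(p,v),\quad 0\in\nabla_uH(p,v)+N_U(u),\quad x(0)=0,\quad q(T)=0. \tag{2}
$$

Fix a local minimizer for $p=\bar p$, and let $v^*=(x^*,u^*,q^*)$ be the corresponding solution of (2). Write $A,B,Q,S,R$ for $\nabla_xg,\nabla_ug,\nabla_{xx}H,\nabla_{xu}H,\nabla_{uu}H$ evaluated along $(\bar p,v^*)$. We adopt the three conditions of Dontchev, Kolmanovsky, Krastanov, Nicotra and Veliov [3].

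– SMOOTHNESS: *$g$ and the first and second derivatives of $\varphi$ and $g$ in $(x,u)$ are locally Lipschitz in $(p,x,u)$.*

– COERCIVITY: *for some $\alpha>0$,*
$$\int_0^T(y^TQy+2y^TSw+w^TRw)\,dt\ge\alpha\int_0^T|w|^2dt$$
*whenever $w\in L^2$, $w(t)\in U-U$ a.e., $\dot y=Ay+Bw$ and $y(0)=0$.*

As in [3], we use a representative of $u^*$ for which the inclusion in (2) and the inequality

$$w^TR(t)w\ge\alpha|w|^2\qquad(w\in U-U)\tag{3}$$

hold at every $t$.

– ISOLATEDNESS: *in some relatively open neighborhood of $\operatorname{gph}u^*$ in $[0,T]\times\mathbb R^m$, the inclusion $0\in\nabla_uH(\bar p,x^*(t),u,q^*(t))+N_U(u)$ holds only on $\operatorname{gph}u^*$.*

Put $h=T/N$ and $t_i=ih$. The Euler discretization of (1) has the optimality system

$$
\begin{cases}
x_{i+1}=x_i+hg(p,x_i,u_i),& x_0=0,\\
q_{i-1}=q_i+h\nabla_xH(p,v_i),& q_{N-1}=0,\\
0\in\nabla_uH(p,v_i)+N_U(u_i),
\end{cases}\tag{4}
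$$

where $v_i=(x_i,u_i,q_i)$ and $0\le i\le N-1$, with $i\ge1$ in the adjoint equation. We identify such a sequence with the step function equal to $v_i$ on $[t_i,t_{i+1})$. The following statement collects results of Dontchev and Hager [2] and of [3].

**Theorem 1.1.** *Under smoothness, coercivity and isolatedness, $u^*$ is Lipschitz continuous, and there are $a,b_0,\lambda,c>0$ with the following properties. For $|p-\bar p|\le b_0$ and all large $N$, systems (2) and (4) have unique solutions $v(p)$ and $v^N(p)$ within $L^\infty$-distance $a$ of $v^*$. These correspond to strict local minimizers and are $\lambda$-Lipschitz in $p$ in the $L^\infty$ norm. Moreover, $\|v^N(\bar p)-v^*\|_\infty\le ch$.*

In [3] the discrete neighborhood is centered at $v^N(\bar p)$. The form above follows by reducing $a$ and $b_0$.

Theorem 1.1 bounds the first derivative of $v^N$ independently of $N$. We ask whether the *second* derivative also has such a bound. It has to be understood as a measure, because the first derivative can jump whenever a constraint becomes active at a grid point, and the number of jumps grows with $N$. The question is whether their total size stays bounded.

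We answer it in terms of delta-convex (d.c.) mappings [10]. Let $D$ be a convex subset of a Euclidean space, let $f$ be a continuous mapping from $D$ to a Banach space, and put
$$\Delta_\xi f(p)=f(p+\xi)-2f(p)+f(p-\xi).$$
A continuous function $\omega:D\to\mathbb R$ is a *convexifier* of $f$ if

$$\|\Delta_\xi f(p)\|\le\Delta_\xi\omega(p)\qquad\text{whenever }p\pm\xi\in D.\tag{5}$$

Equivalently, $\omega+\langle e,f\rangle$ is convex for every functional $e$ of norm at most one. (The usual name, control function, would be confusing here.) Define

$$[f]_D=\inf\{K: f\text{ is $K$-Lipschitz and has a $K$-Lipschitz convexifier on }D\}.$$

Along any segment, the derivative of a component of $f$ has total variation at most $2[f]_D$. We call $f$ *locally d.c.* if $[f]_D<\infty$ for some ball $D$ around each point. In finite dimensions this means that each component is locally a difference of convex functions. Our only additional assumption is the following.

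– DELTA-CONVEXITY: *the mappings $g$, $\nabla_{(x,u)}g$ and $\nabla_{(x,u)}\varphi$ are locally d.c. in $(p,x,u)$, and the Euclidean projection $\Pi_U$ onto $U$ is locally d.c.*

This holds if $\varphi$ and $g$ are $C^3$ and $U$ is a polyhedron, a ball, or more generally a set as in Proposition 2.5. Let $\mathcal X=L^\infty\times L^1\times L^\infty$, with the norm $\max\{\|x\|_\infty,\|u\|_1,\|q\|_\infty\}$. We can now state the main theorem.

**Theorem 1.2.** *Assume smoothness, coercivity, isolatedness and delta-convexity. There exist a closed ball $P=\mathbb B_b(\bar p)$, a constant $c$ and an integer $\bar N$ such that $v(p)$ is Lipschitz in $t$ for $p\in P$, and the following hold for all $N>\bar N$.*

(a) *$[v_i^N]_P\le c$ for every $i$, and $[v(\cdot)(t)]_P\le c$ for every $t$.*

(b) *The mappings $v^N,v:P\to\mathcal X$ have $c$-Lipschitz convexifiers $\Omega^N,\Omega$, with $\Omega$ independent of $N$, such that*
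$$\|v^N(p)-v(p)\|_\infty+|\Omega^N(p)-\Omega(p)|\le ch\qquad(p\in P).\tag{6}$$

The class of admissible sets $U$ cannot be enlarged. Indeed, for $g=0$ and $\varphi=\frac12|u-p|^2$ the first three conditions hold at every $\bar p$, and $u_i^N(p)=\Pi_U(p)$.

Section 2 contains a quantitative implicit function theorem, which is used in Section 3 to prove Theorem 1.2. In Section 4 we deduce that the derivatives of $v^N$ converge to those of $v$, with order $1/2$. Section 5 shows that this order is sharp, and that the hypotheses of Theorem 1.1 alone do not give convergence.

The motivation comes from real-time and model predictive control (MPC), where derivatives of the discrete solution are used in place of the continuous-time ones [1]. Classical differentiability results, such as that of Malanowski and Maurer [7], assume strict complementarity and a regular junction structure. Semidifferentiability for polyhedral constraints and fixed $N$ is used in [6]. For initial value problems, Marx and Pauwels [8] show that path differentiability, a weaker property than delta-convexity, passes from a vector field to its flow. We know of no earlier mesh-independent second-order bound, or convergence rate for the derivatives of $v^N$, that allows arbitrary active sets.

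Throughout, $|\cdot|$ is the Euclidean norm and $\mathbb B_r(z)$ is a closed ball. The letter $c$ stands for constants that may depend on the problem, including $T$ and the dimensions, but not on $N$, $i$, $t$ or $p$.

## 2 The delta-convex implicit function theorem revisited

We use several elementary facts. Convexifiers add under sums and pairings of mappings. A $C^{1,1}$ mapping is locally convexified by a multiple of $|\cdot|^2$. A $K$-Lipschitz convex function on a convex set has a $K$-Lipschitz convex extension to the whole space. By the Arzelà–Ascoli theorem, the infimum defining $[f]_D$ is attained when finite, and $[\cdot]_D$ is lower semicontinuous under pointwise convergence.

The next two lemmas are due to Veselý and Zajíček [10]. We include proofs because we need the explicit formulas.

**Lemma 2.1.** *Let $\omega$ convexify $f:D\to D'$, where $D'\subset\mathbb R^l$ is convex. Let $\gamma$ convexify $G$ on $D'$, with $G$ and $\gamma$ both $K$-Lipschitz. Then $\gamma\circ f+2K\omega$ convexifies $G\circ f$. In particular, $[G\circ f]_D\le3[G]_{D'}[f]_D$.*

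*Proof.* For $\|e\|\le1$, the function $\phi=\gamma+\langle e,G\rangle$ is convex and $2K$-Lipschitz. Hence
$$2\phi(f(p))\le2\phi\Big(\tfrac{f(p+\xi)+f(p-\xi)}2\Big)+2K|\Delta_\xi f(p)|\le\phi(f(p+\xi))+\phi(f(p-\xi))+2K\Delta_\xi\omega(p).$$
Thus $\phi\circ f+2K\omega$ is convex. ∎

**Lemma 2.2.** *Let $\omega_j$ convexify $f_j:D\to\mathbb R^l$, $j=1,\dots,M$, and let all these functions be $K$-Lipschitz. If $f$ is continuous and $f(p)\in\{f_1(p),\dots,f_M(p)\}$ for all $p$, then $f$ is $K$-Lipschitz and has the $2M^2K$-Lipschitz convexifier*
$$\omega=\sum_j\omega_j+\sum_{j<k}\big(\omega_j+\omega_k+|f_j-f_k|\big).\tag{7}$$

*Proof.* Each bracket in (7) is convex, being the supremum over $|e|\le1$ of $(\omega_j+e^Tf_j)+(\omega_k-e^Tf_k)$.

Fix $p$. By continuity, every $f_j$ selected sufficiently near $p$ satisfies $f_j(p)=f(p)$. So $|f(p')-f(p)|\le K|p'-p|$ for $p'$ near $p$. Since $p$ is arbitrary and $D$ is convex, $f$ is $K$-Lipschitz.

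For small $\xi$, choose $j,k$ with $f(p+\xi)=f_j(p+\xi)$ and $f(p-\xi)=f_k(p-\xi)$. Since $f_j(p)=f_k(p)=f(p)$,
$$|\Delta_\xi f(p)|\le|\Delta_\xi f_j(p)|+|f_j-f_k|(p-\xi)\le\Delta_\xi\omega_j(p)+\Delta_\xi|f_j-f_k|(p)\le\Delta_\xi\omega(p).$$
A continuous function on an interval is convex if, at each interior point, its second differences with sufficiently small steps are nonnegative. Apply this to $\omega+e^Tf$ on segments. ∎

Now let $D$ and $Y\subset\mathbb R^l$ be compact convex sets. Suppose that $G:D\times Y\to\mathbb R^r$ has a convexifier $\theta$, that both are $K$-Lipschitz, and that a function $y(\cdot):D\to Y$ satisfies

$$G(p,y(p))=0,\qquad |y-y(p)|\le\ell\,|G(p,y)|\quad\text{for all }(p,y)\in D\times Y.\tag{8}$$

Multiplying $G$, $\theta$ and $K$ by $\ell$, we may take $\ell=1$. Then $y(\cdot)$ is $K$-Lipschitz, because $|y(p')-y(p)|\le|G(p,y(p'))-G(p',y(p'))|$.

For $\mu\in\mathbb R^l$ define
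$$\psi_\mu(p)=\min_{y\in Y}\big\{\theta(p,y)+|G(p,y)|-\mu^Ty\big\}.$$
The function $\theta+|G|=\sup_{|e|\le1}(\theta+e^TG)$ is jointly convex, so $\psi_\mu$ is convex and $2K$-Lipschitz.

Fix $p$, and take a subgradient $\zeta$ of $\theta(p,\cdot)$ at $y(p)$ with $|\zeta|\le K$. By (8), the expression being minimized exceeds its value at $y(p)$ by at least $(\zeta-\mu)^T(y-y(p))+|y-y(p)|$. Consequently,

$$\psi_\mu(p)=\theta(p,y(p))-\mu^Ty(p)\qquad\text{if }|\mu-\zeta|\le1.\tag{9}$$

Let $\Lambda$ be a finite $\frac12$-net of $\mathbb B_K(0)\subset\mathbb R^l$, and let $e_1,\dots,e_l$ be the coordinate vectors. For $\mu\in\Lambda$ put
$$f_\mu=2\big(\psi_\mu-\psi_{\mu+e_j/2}\big)_{j=1}^l,\qquad\omega_\mu=2\sum_{j=1}^l\big(\psi_\mu+\psi_{\mu+e_j/2}\big).$$
Then $\omega_\mu$ convexifies $f_\mu$, and both are $8lK$-Lipschitz. By (9), $y(p)=f_\mu(p)$ whenever $|\mu-\zeta|\le\frac12$. Thus $y(\cdot)$ is a continuous selection of the $f_\mu$, and (7) supplies a convexifier for it.

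Finally, if $G$ and $\theta$ each change uniformly by at most $\varepsilon$, then each $\psi_\mu$ changes by at most $2\varepsilon$. The net stays the same, so the function (7) changes by at most a fixed multiple of $\varepsilon$. We have proved the following.

**Theorem 2.3.** *Let $D$ and $Y\subset\mathbb R^l$ be compact and convex. Let $G$ and its convexifier $\theta$ be $K$-Lipschitz on $D\times Y$, and let (8) hold. Then $y(\cdot)$ and the convexifier $\omega$ constructed above are $C$-Lipschitz, where $C$ depends only on $l$, $\ell$ and $K$. If $(\tilde G,\tilde\theta,\tilde y)$ satisfies the same hypotheses with the same sets and constants, then*
$$\sup|\omega-\tilde\omega|\le C\sup\big(|G-\tilde G|+|\theta-\tilde\theta|\big).$$

The qualitative finite-dimensional theorem belongs to Veselý and Zajíček [10]. What we need in addition is the uniformity of $C$ and the stability of $\omega$.

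The dependence on $l$ is unavoidable. On $[-1,1]$ let $y_1=\frac34|p|$ and $y_{j+1}=\frac34|y_j-c_j|$, where $c_j$ is the midpoint of the range of $y_j$. This is a fixed point equation with contraction constant $\frac34$ and $K=O(\sqrt l)$. Yet $y_l$ has slopes $\pm(3/4)^l$ and $2^l-1$ corners, so $[y_l]$ grows exponentially. In infinite dimensions the d.c. inverse function theorem can fail altogether [4]. Hence the contraction argument applied in [3] to all the unknowns of (4) does not carry over. We shall use Theorem 2.3 only with $l=m+n$ and $l=n$.

Recall that a mapping is *strongly regular* at $\bar w$ for $0$ if its inverse has a single-valued Lipschitz localization around $(0,\bar w)$.

**Corollary 2.4.** *Let $E(\pi,w)$ be locally d.c. with $\nabla_wE$ continuous, and let $W$ be a closed convex set with locally d.c. projection. Suppose that $E(\bar\pi,\bar w)+\nabla_wE(\bar\pi,\bar w)(\cdot-\bar w)+N_W$ is strongly regular at $\bar w$ for $0$. Then the locally unique solution $\sigma(\pi)$ of $0\in E(\pi,w)+N_W(w)$ is d.c. near $\bar\pi$.*

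*Proof.* By Robinson's theorem [9], the inclusion $\zeta\in E(\pi,w)+N_W(w)$ has a locally unique solution $\tilde\sigma(\pi,\zeta)$, which is Lipschitz near $(\bar\pi,0)$. The mapping $G(\pi,w)=w-\Pi_W(w-E(\pi,w))$ is locally d.c. by Lemma 2.1.

For $(\pi,w)$ near $(\bar\pi,\bar w)$, put $e=G(\pi,w)$ and $w'=w-e$. Then $e-E(\pi,w)\in N_W(w')$. So $w'=\tilde\sigma(\pi,\zeta)$ with $\zeta=e+E(\pi,w')-E(\pi,w)$, and
$$|w-\sigma(\pi)|\le|e|+c|\zeta|\le c|e|.$$
This is (8) on small balls. ∎

**Proposition 2.5.** *The projection $\Pi_U$ is locally d.c. if $U$ is a polyhedron. The same holds if $U=\{u:c_j(u)\le0,\ j=1,\dots,r\}$, where the $c_j$ are convex and $C^{2,1}$, and the active gradients are linearly independent at each point of $U$.*

*Proof.* For a polyhedron, $\Pi_U$ is a continuous selection of the projections onto the affine hulls of the faces.

In the second case, the multipliers $\kappa_j(w)$ of the projection problem are unique and continuous. For $w$ near $\bar w$, the active set $J$ therefore lies between $\{j:\kappa_j(\bar w)>0\}$ and the active set for $\bar w$. For each such $J$, the system
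$$u+\sum_{j\in J}\kappa_j\nabla c_j(u)=w,\qquad c_j(u)=0\quad(j\in J)$$
has a nonsingular Jacobian at the reference solution, and so defines a $C^{1,1}$ function $u_J(w)$. Near $\bar w$, the projection is a continuous selection of these functions. In both cases Lemma 2.2 applies. ∎

## 3 Proof of Theorem 1.2

We rewrite (4) as a shooting problem and propagate a convexifier as an additional state variable.

**One step of the scheme.** Treat $h$ as a real parameter. For $\pi=(h,p,x,r)$, consider the following system for $w=(u,q)$:

$$0\in\nabla_uH(p,x,u,q)+N_U(u),\qquad q+h\nabla_xH(p,x,u,q)=r.\tag{10}$$

At $\pi^*(t)=(0,\bar p,x^*(t),q^*(t))$ it has the solution $w^*(t)=(u^*(t),q^*(t))$.

**Lemma 3.1.** *There are $\rho,a_0,K>0$ with $K\rho\le a_0/2$, and a $K$-Lipschitz convex function $\gamma$, with the following property. For every $t\in[0,T]$ and $\pi\in\mathbb B_\rho(\pi^*(t))$, system (10) has exactly one solution $\sigma_t(\pi)$ in $\mathbb B_{a_0}(w^*(t))$. On $\mathbb B_\rho(\pi^*(t))$, the mappings $\sigma_t$ and*
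$$F_t(\pi)=(g,-\nabla_xH)\big|_{(p,x,\sigma_t(\pi))}$$
*are $K$-Lipschitz and are convexified by $\gamma$.*

*Proof.* Linearize (10) in $w$ at $(\pi^*(s),w^*(s))$. The second equation determines $q$. The first relation is then a variational inequality in $u$, strongly monotone on $U$ by (3). So the linearization is strongly regular.

Corollary 2.4, with $W=U\times\mathbb R^n$, gives a solution mapping on some ball $\mathbb B_{2\rho_s}(\pi^*(s))$, unique in some ball $\mathbb B_{2a_s}(w^*(s))$. For small $\rho_s$, this mapping and its composition with $(g,-\nabla_xH)$ are Lipschitz and have Lipschitz convexifiers.

Since $v^*$ is continuous, finitely many of the sets
$$I_s=\{t:|\pi^*(t)-\pi^*(s)|<\rho_s,\ |w^*(t)-w^*(s)|<a_s\}$$
cover $[0,T]$. Extend the corresponding convexifiers to the whole space, and let $\gamma$ be their sum. Let $K$ bound all the Lipschitz constants, let $a_0=\min a_s$, and let $\rho=\min\{\min\rho_s,\,a_0/(2K)\}$. For $t\in I_s$, restrict the solution mapping associated with $s$ to $\mathbb B_\rho(\pi^*(t))$. By uniqueness it sends $\pi^*(t)$ to $w^*(t)$, so its values lie in $\mathbb B_{a_0/2}(w^*(t))$. ∎

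This last bound and uniqueness have a further consequence. If $|w^*(s)-w^*(t)|\le a_0/2$, then $\sigma_s=\sigma_t$ and $F_s=F_t$ on the intersection of their domains. In this sense, $\sigma_t$ and $F_t$ are locally independent of $t$.

**The shooting trajectories.** Let $Y=\mathbb B_\delta(q^*(0))$ and $D=\mathbb B_\delta(\bar p)\times Y$. For $(p,y)\in D$, define $Z=(Z^x,Z^q)$ and a scalar $\theta$ by

$$\dot Z=F_t(0,p,Z),\qquad\dot\theta=\gamma(0,p,Z)+2K\theta,\qquad Z(0)=(0,y),\quad\theta(0)=0.\tag{11}$$

With the same initial values, and with $\pi_i=(h,p,Z_i)$, define

$$Z_{i+1}=Z_i+hF_{t_i}(\pi_i),\qquad\theta_{i+1}=\theta_i+h\big(\gamma(\pi_i)+2K\theta_i\big).\tag{12}$$

Set
$$V(p,y)(t)=\big(Z^x(t),\sigma_t(0,p,Z(t))\big),\qquad V_i^N(p,y)=\big(Z_i^x,\sigma_{t_i}(\pi_i)\big),$$
$$G(p,y)=Z^q(T),\qquad G^N(p,y)=Z_N^q,\qquad\Theta(p,y)=\theta(T),\qquad\Theta^N(p,y)=\theta_N.$$

At $(\bar p,q^*(0))$ we have $Z=(x^*,q^*)$. By Gronwall's inequality, for small $\delta$ the solution of (11) exists on $[0,T]$ and satisfies $|(0,p,Z(t))-\pi^*(t)|\le c\delta\le\rho/2$. Also, $V(p,y)$ is $c$-Lipschitz in $t$.

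For small $h$ we may replace $F_t$ by $F_{t_i}$ along this solution on $[t_i,t_{i+1}]$. Since $F_{t_i}$ and $\gamma$ are Lipschitz in all their arguments, including $h$, the local error of (12) is at most $ch^2$. The discrete Gronwall inequality shows that (12) is well defined for large $N$, and that on $D$

$$\|V-v^*\|_\infty\le c\delta,\qquad\|V^N-V\|_\infty+|G^N-G|+|\Theta^N-\Theta|\le ch,\tag{13}$$

with $c$ independent of small $\delta$. Gronwall's inequalities also show that $Z_i,\theta_i,V_i^N$ and their continuous-time counterparts are $c$-Lipschitz on $D$.

Write $V_i^N=(x_i,u_i,q_i)$. By (10) and (12), $Z_{i+1}^q=q_i$. Thus $V^N$ satisfies (4), except that $q_{N-1}=G^N(p,y)$ need not vanish. Moreover,

$$y=q_0+h\nabla_xH(p,0,u_0,q_0).\tag{14}$$

**Propagation of the convexifier.** We claim that $\theta_i$ convexifies $Z_i$ on $D$. This holds for $i=0$, since $Z_0$ is affine. If it holds for $i$, then $\theta_i$ also convexifies $\pi_i$. By Lemmas 2.1 and 3.1, the function $\theta_{i+1}-\theta_i$ then convexifies both $Z_{i+1}-Z_i$ and $h\sigma_{t_i}(\pi_i)$. This proves the claim. Summation gives
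$$\max_i|\Delta_\xi Z_i|\le\Delta_\xi\Theta^N,\qquad\sum_ih|\Delta_\xi u_i|\le\Delta_\xi\Theta^N.$$

Hence $\Theta^N$ convexifies both $V^N:D\to\mathcal X$ and $G^N$. Passing to the limit by (13), we see that $\Theta$ convexifies $V$ and $G$. Lemma 2.1 also gives $[V_i^N]_D\le c$ for each $i$.

**The error bound.** Replace $\varphi$ by $\varphi+\eta^Tg$, and regard $(p,\eta)$ as the parameter, with reference value $(\bar p,0)$. The new problem satisfies the hypotheses of Theorem 1.1, and its Hamiltonian is $H(p,x,u,q+\eta)$. Denote its discrete solution mapping by $\hat v^N$ and the corresponding Lipschitz constant by $\hat\lambda$.

For $\eta=G^N(p,y)$, the sequence $V^N(p,y)-(0,0,\eta)$ solves the new discrete optimality system. By (13) and $q^*(T)=0$, both $|\eta|$ and the distance of this sequence from $v^*$ are at most $c(\delta+h)$. Fix $\delta$ sufficiently small. For large $N$, uniqueness gives
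$$V^N(p,y)=\hat v^N(p,\eta)+(0,0,\eta).$$
Therefore
$$\|V^N(p,y)-V^N(p,y')\|_\infty\le(1+\hat\lambda)\,|G^N(p,y)-G^N(p,y')|.$$
Together with (14), this yields

$$|y-y'|\le\ell\,|G^N(p,y)-G^N(p,y')|\qquad\big((p,y),(p,y')\in D\big),\tag{15}$$

with $\ell$ independent of $N$. By (13), the same inequality holds for $G$.

**Conclusion.** Theorem 1.1 gives $\|v^N(p)-v^*\|_\infty\le\lambda b+ch$ on $P=\mathbb B_b(\bar p)$. Take $b\le\delta$ small and $N$ large. Then the vector $y^N(p)$ obtained from $v^N(p)$ by (14) lies in $Y$. Induction on $i$, using the uniqueness in Lemma 3.1, shows that $v^N(p)=V^N(p,y^N(p))$. Likewise, uniqueness in Lemma 3.1 and for (11) gives $v(p)=V(p,y(p))$, where $y(p)=q(p)(0)$.

In particular, $G^N(p,y^N(p))=G(p,y(p))=0$. By (13) and (15),
$$|y^N(p)-y(p)|\le\ell\,|G^N(p,y(p))|\le ch.$$

Apply Theorem 2.3 on $P\times Y$, with $l=n$, to $(G^N,\Theta^N,y^N)$ and $(G,\Theta,y)$. We obtain $c$-Lipschitz convexifiers $\omega^N$ and $\omega$ of the $c$-Lipschitz functions $y^N$ and $y$, with $|\omega^N-\omega|\le ch$.

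Let $L$ be a common Lipschitz constant of $V^N,V:D\to\mathcal X$ and $\Theta^N,\Theta$. By Lemma 2.1, the functions
$$\Omega^N(p)=\Theta^N(p,y^N(p))+2L\omega^N(p),\qquad\Omega(p)=\Theta(p,y(p))+2L\omega(p)$$
convexify $v^N$ and $v$. They are $c$-Lipschitz, and (6) follows from the estimates above. This proves (b).

Lemma 2.1 also gives $[v_i^N]_P\le3[V_i^N]_D(1+[y^N]_P)\le c$. Letting $N\to\infty$ and $t_i\to t$, and using lower semicontinuity, we obtain the rest of (a). ∎

## 4 An application to the convergence of sensitivities

Uniform convergence of equi-Lipschitz functions gives only weak convergence of their derivatives. Theorem 1.2 gives much more. We write $f'(p;\xi)$ for the one-sided directional derivative.

**Theorem 4.1.** *Under the assumptions of Theorem 1.2, the mappings $v^N,v:P\to\mathcal X$ are directionally differentiable in $\operatorname{int}P$. Put*
$$\mathcal E_N(p)=\sup_{|\xi|=1}\big\|(v^N)'(p;\xi)-v'(p;\xi)\big\|_{\mathcal X}.$$

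(a) *For all $N>\bar N$, all $i$ and all $t\in[t_i,t_{i+1}]$,*
$$\Big(\int_P\big|\nabla_pv_i^N(p)-\nabla_pv(p)(t)\big|^2dp\Big)^{1/2}\le c\sqrt h.$$

(b) *At every $p\in\operatorname{int}P$ outside a countable union of Lipschitz hypersurfaces (a countable set if $d=1$), $v$ is Fréchet differentiable and $\mathcal E_N(p)\to0$.*

(c) *For almost every $p\in P$ there is $C(p)$ such that $\mathcal E_N(p)\le C(p)\sqrt h$ for all large $N$.*

*Proof.* Restrict a component of $v_i^N-v(\cdot)(t)$ to a chord of $P$ parallel to a coordinate axis, and call it $\phi$. By Theorem 1.2, $|\phi|\le ch$, $|\phi'|\le c$ and $\operatorname{Var}\phi'\le c$. Integration by parts gives
$$\int(\phi')^2\le\sup|\phi|\,\big(2\sup|\phi'|+\operatorname{Var}\phi'\big)\le ch.$$
Fubini's theorem yields (a).

Next, let $\omega$ convexify $f:P\to\mathcal X$, let $p$ be an interior point, and put $D_sf=(f(p+s\xi)-f(p))/s$. Difference quotients of the convex functions $\omega\pm\langle e,f\rangle$ are monotone. Hence, for $0<s'<s$ with $p\pm s\xi\in P$,
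$$\|D_sf-D_{s'}f\|_{\mathcal X}\le D_s\omega-D_{s'}\omega\le\Delta_{s\xi}\omega(p)/s.$$
The first inequality shows that $f'(p;\xi)$ exists. The second then gives

$$\|f(p+s\xi)-f(p)-sf'(p;\xi)\|_{\mathcal X}\le\Delta_{s\xi}\omega(p).\tag{16}$$

Applying (16) to $v^N$ and $v$, and using (6), we get

$$\mathcal E_N(p)\le\frac1s\Big(2\sup_{|\xi|=1}\Delta_{s\xi}\Omega(p)+ch\Big),\qquad0<s\le\operatorname{dist}(p,\partial P).\tag{17}$$

A finite convex function is differentiable outside a countable union of Lipschitz hypersurfaces [11]. At a point where $\Omega$ is differentiable, the supremum in (17) is $o(s)$. Letting first $N\to\infty$ and then $s\to0$ gives $\mathcal E_N(p)\to0$. At such a point the functions $\Omega'(p;\cdot)\pm\langle e,v'(p;\cdot)\rangle$ are sublinear and $\Omega'(p;\cdot)$ is linear. So $v'(p;\cdot)$ is linear, and (16) gives Fréchet differentiability. This proves (b).

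By Alexandrov's theorem, $\Omega$ has a second-order expansion at almost every point. There the supremum in (17) is $O(s^2)$, and the choice $s=\sqrt h$ proves (c). ∎

Two further consequences concern MPC. There $p$ is the initial state, which is moved into the data by a translation of $x$, and $u_0^N(p)$ is the feedback law. The first consequence says that the tangential predictor has second-order accuracy on average, across all changes of the active set. The second bounds the size of an approximate explicit controller independently of $N$.

**Corollary 4.2.** *Under the assumptions of Theorem 1.2, for $N>\bar N$ and $|\xi|\le b/2$,*
$$\int_{\mathbb B_{b/2}(\bar p)}\big\|v^N(p+\xi)-v^N(p)-(v^N)'(p;\xi)\big\|_{\mathcal X}\,dp\le c|\xi|^2.$$
*For $0<\varepsilon\le1$, each component of $v_i^N$ is uniformly within $\varepsilon$ on $P$ of a difference of two maxima of at most $c\,\varepsilon^{-d/2}$ affine functions.*

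*Proof.* On a chord parallel to $\xi$, the integral of $\Delta_\xi\Omega^N$ telescopes to two integrals of first differences over intervals of length $|\xi|$. It is therefore at most $c|\xi|^2$, and (16) gives the first assertion.

For the second, it suffices to approximate a $c$-Lipschitz convex function $\phi$. We use the argument of Dudley [5]. Select subgradients $\zeta(p)$ of norm at most $c$. Choose at most $c\,\varepsilon^{-d/2}$ points $p_j$ such that the vectors $p_j+\zeta(p_j)$ form a $\sqrt\varepsilon$-net of $\{p+\zeta(p):p\in P\}$. For each $p$ and a suitable $j$,
$$0\le\phi(p)-\phi(p_j)-\zeta(p_j)^T(p-p_j)\le(\zeta(p)-\zeta(p_j))^T(p-p_j)\le\varepsilon/4.\qquad∎$$

## 5 Examples

In all three examples $T=1$, $\bar p=0\in\mathbb R$, the state is $x=(s,r)\in\mathbb R^2$, and
$$g=(1,2s),\qquad\varphi=\tfrac12|u|^2-u^T\big(f(p,s)+(s^2-r)e\big)$$
for a function $f$ and a fixed vector $e$. Since $B=0$ and $\nabla_{uu}H\equiv I$, coercivity and isolatedness hold. The exact state is $(t,t^2)$ and the Euler state is $(t_i,t_i^2-ht_i)$. Hence
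$$u(p)(t)=\Pi_U\big(f(p,t)\big),\qquad u_i^N(p)=\Pi_U\big(f(p,t_i)+ht_ie\big).$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $(3/4,3/2)$ and equal to $1$ on $[1,5/4]$. The functions $\chi(2^k\cdot)$ have disjoint supports.

**Example 5.1 (the mean square rate is sharp).** Take $U=[0,\infty)$, $e=1$ and $f=p$. The derivatives of $u_i^N$ and $u(\cdot)(t)$ differ by $1$ on $(-ht_i,0)$. So for large $N$ the left-hand side in Theorem 4.1(a) is at least $\sqrt{ht_i}$. Also, $v$ is not differentiable at $0$, so the exceptional set in (b) cannot be omitted.

**Example 5.2 (the pointwise exponent is sharp).** Take the same $U$ and $e$, put $\nu_k=2^{k^2}$, and let
$$f(p,s)=-\sum_{k\ge1}16^{-k}\nu_k^{-2}\,\chi(2^ks)\,(1+\cos\nu_kp).$$
Termwise differentiation shows that $f$ and $\partial_sf$ are $C^2$, so all four assumptions hold. Since $f\le0$, we have $u(p)\equiv0$.

Let $N=\nu_k^2$. If $2^kt_i\in[1,5/4]$, then $f(p,t_i)+ht_i\ge h(2^{-k}-2\cdot16^{-k})>0$, and therefore $\partial_pu_i^N=16^{-k}\sqrt h\,\sin\nu_kp$. For large $k$ it follows that
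$$\mathcal E_N(p)\ge\tfrac14\,32^{-k}\sqrt h\,|\sin\nu_kp|=\tfrac14\,h^{\frac12+\frac5{2k}}\,|\sin\nu_kp|.$$
By the Riemann–Lebesgue lemma, $\sin^2\nu_kp$ cannot tend to zero on a set of positive measure. Thus, for almost every $p$, the error is not $O(h^\beta)$ for any $\beta>1/2$.

**Example 5.3 (uniform Lipschitz stability does not suffice).** On $\mathbb R^2$ let
$$\psi(w)=\tfrac14|w|^2+\varepsilon\sum_{k\ge1}4^{-k}\chi(2^kw_2)\cos(2^kw_1).$$
The series converges in $C^1$, and its partial sums have uniformly bounded Hessians. For small $\varepsilon$, the function $\psi$ is therefore strongly convex and $C^{1,1}$. As $\varepsilon\to0$, its convex conjugate $\psi^*$ tends to $|z|^2$ in $W^{2,\infty}$ on the unit disc. Hence
$$\beta(z)=\sqrt{1+2\psi^*(z)-|z|^2}$$
tends in the same norm to $\sqrt{1+|z|^2}$, which is strongly convex on the disc. Fix $\varepsilon>0$ so small that $\beta$ is convex and $0<\beta<2$ there. Then
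$$U=\{(z,u_3)\in\mathbb R^2\times\mathbb R:\ |z|\le1,\ \beta(z)\le u_3\le2\}$$
is compact and convex.

Projecting $(w,0)$ onto $U$ amounts to minimizing
$$|z-w|^2+\beta(z)^2=2\big(\psi^*(z)-z^Tw\big)+1+|w|^2$$
over the disc. For small $w$ the minimizer is $z=\nabla\psi(w)$.

Take $f=(p,0,0)$ and $e=(0,1,0)$. The functions $\varphi$ and $g$ are polynomials, and Theorem 1.1 applies. The first component of $u(p)(t)$ is $p/2$. Given $N$, choose $k$ with $N2^{-k}\in(1/4,1/2]$. For $t_i$ in the interval $N2^{-k}[1,5/4]$, whose length exceeds $1/16$, the first component of $u_i^N(p)$ is
$$p/2-\varepsilon2^{-k}\sin(2^kp).$$
The derivatives differ by $\varepsilon\cos(2^kp)$. Since $\cos2a=2\cos^2a-1$, this quantity does not tend to zero for any $p$. So the control sensitivities fail to converge in $L^1(0,T)$ at every $p$ near $\bar p$, and they do not converge in mean square over $p$ either.
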